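\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\GL}{GL}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\begin{document}

\title[An Elementary Proof of the Density Theorem for Free Modules]{An Elementary Proof of the Density Theorem for Free Modules over Finite Chain Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $\cR$ be a finite chain ring with residue field of size $q$ and nilpotency index $s\ge 2$. Byrne, Horlemann, Khathuria and Weger expressed the density of free modules among the submodules of $\cR^n$ of length $sk$, for $k/n$ fixed in $(0,1)$ and $n\to\infty$, as the reciprocal of a $q$-multisum. They also bounded it on both sides in terms of Andrews-Gordon series. We give a short self-contained proof of the formula and of both bounds. It consists of one orbit count followed by term-by-term comparisons, and it uses no $q$-series identity. The formula holds whenever $k$ and $n-k$ tend to infinity, and our argument for the lower bound closes a gap in the original one. The same count gives the density results for modules of given rank.
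\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

What a typical member of a large family of finite algebraic objects looks like is an old question. For abelian $p$-groups it leads to Hall's partition formula \cite{hall} and to group-theoretic interpretations \cite{cohen} of the Andrews-Gordon identities \cite{andrews,gordon}. In coding theory it leads to the study of random linear codes, first over finite fields \cite{bargforney,pierce} and more recently over finite chain rings \cite{BHKW,HWW}.

Over a finite chain ring $\cR$, with residue field of size $q$ and nilpotency index $s\geq 2$, a submodule of $\cR^n$ need not be free. Byrne, Horlemann, Khathuria and Weger \cite{BHKW} determined how often it is. Their main result \cite[Theorems 5 and 6]{BHKW} concerns the submodules of length $sk$, where $k=Rn$ is an integer and $0<R<1$ is fixed. It states that the proportion of free ones tends to $B(1/q,s)^{-1}$ as $n\to\infty$, for an explicit multisum $B$, and that
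\[
AGI(1/q,s)^{-1}\le B(1/q,s)^{-1}\le AGI(1/q^{s^2-s},s)^{-1},
\]
where $AGI$ is the Andrews-Gordon series. Their proof quotes the number of submodules of a given shape from \cite{butler,HL} and identifies the total with a $q$-multinomial coefficient. It then quotes a limit theorem of Schilling and Warnaar for $q$-supernomial coefficients \cite[Corollary 2.1]{SW}, and rewrites the quadratic form of an inverse Cartan matrix. Dousse and Osburn \cite{DO} later evaluated $B$ in terms of theta functions, taking the density formula as given. We know of no other proof of the formula or of the bounds.

In this paper we prove both from the definitions. The point is to record a shape by its deviation $x\in\Z^s$ from the free shape $(k,\dots,k)$. In these coordinates $B$ and $AGI$ are sums of one and the same weight, the first over $x_1+\dots+x_s=0$ and the second over $x_s=0$. The number of submodules with deviation $x$, divided by the number of free ones, is this weight times two factors in $[0,1]$ that tend to $1$. This gives the formula whenever $k$ and $n-k$ tend to infinity. The lower bound on the density follows by replacing the negative entries of $x$ by zeros and noting that a positive integer $m$ has $2^{m-1}$ compositions. No $q$-multinomial, Cartan matrix or $q$-series identity is needed.

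Several ingredients are known. The counting formula is that of \cite{butler,HL}, and we derive it by the standard orbit argument (compare \cite[Chapter V, \S2]{mac}). Our change of variables is equivalent to a special case of the one in \cite[Lemma 2.1]{SW}, where the limit is also taken term by term. For the upper bound on the density we select the same summands as \cite{BHKW}. The proof of the lower bound appears to be new, and it replaces an argument that is incomplete (see Remark \ref{rem:gap}).

The paper is arranged as follows. Section \ref{sec:prelim} fixes the notation and counts submodules. Section \ref{sec:dens} proves the main result, in Theorems \ref{thm:dens} and \ref{thm:bounds}. It goes on to treat large $q$, large $s$ (which answers a question from \cite{DO}) and modules of given rank. Section \ref{sec:codes} restates the outcome for linear codes, and Section \ref{sec:concl} poses an open problem. The separate statement in \cite{BHKW} on the Gilbert-Varshamov bound plays no part in these density theorems and is not considered here.

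\section{Preliminaries}\label{sec:prelim}

This section contains everything that the proof of the main result uses.

\subsection{Modules over Finite Chain Rings}

Throughout, $\cR$ is a finite chain ring, not necessarily commutative, with maximal ideal $\m$, residue field $\F_q$ and nilpotency index $s$. Thus every left or right ideal is one of the two-sided ideals $\m^a$ with $0\le a\le s$, and $|\m^a|=q^{s-a}$ (see \cite{HL}). We assume $s\ge2$, since over a field every module is free.

All modules are left modules. The \emph{shape} of a finite module $M$ is the vector $\mu=(\mu_1,\dots,\mu_s)$ with $\mu_r=\dim_{\F_q}(\m^{r-1}M/\m^rM)$. The \emph{length} of $M$ is $\mu_1+\dots+\mu_s=\log_q|M|$, and its \emph{rank} is $\mu_1$. We write $\one=(1,\dots,1)\in\Z^s$, so that $\cR^k$ has shape $k\one$.

The group $\GL_n(\cR)$ acts on the submodules of $\cR^n$ by right multiplication, and this action preserves shapes. Every orbit contains a module
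\begin{equation}\label{eq:diag}
D=\m^{a_1}\times\dots\times\m^{a_n},\qquad 0\le a_1\le\dots\le a_n\le s.
\end{equation}
To see this, write a submodule as the row span of a matrix, and move an entry generating the largest ideal to the top left corner. All entries are both left and right multiples of this one, so row and column operations clear the rest of its column and row. Repeating the step makes the matrix diagonal.

The shape of $D$ is given by
\begin{equation}\label{eq:shape}
\mu_r=|\{j \mid a_j\le s-r\}|.
\end{equation}
With $\mu_0=n$ and $\mu_{s+1}=0$, this says that the value $s-r$ occurs $\mu_r-\mu_{r+1}$ times among the $a_j$, for $0\le r\le s$. Hence the shapes that occur are the integer vectors with $n\ge\mu_1\ge\dots\ge\mu_s\ge0$, and each shape belongs to exactly one orbit. In particular, the free submodules of rank $k$ are exactly the submodules of shape $k\one$.

\subsection{The Two Series}

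For $0<t<1$ we write $(a;t)_\infty=\prod_{j\ge0}(1-at^j)$ and $(t)_d=\prod_{j=1}^d(1-t^j)$, where $d$ is a non-negative integer or $\infty$.

\begin{definition}
For $0<t<1$ let
\begin{align*}
B(t,s)&:=\sum_{\substack{k_2,\dots,k_s\ge0\\ s\mid K_2+\dots+K_s}}
\frac{t^{K_2^2+\dots+K_s^2-(K_2+\dots+K_s)^2/s}}{(t)_{k_2}\cdots(t)_{k_s}},
&K_i&=k_2+\dots+k_i,\\
AGI(t,s)&:=\sum_{n_1,\dots,n_{s-1}\ge0}
\frac{t^{N_1^2+\dots+N_{s-1}^2}}{(t)_{n_1}\cdots(t)_{n_{s-1}}},
&N_i&=n_i+\dots+n_{s-1}.
\end{align*}
\end{definition}

\begin{definition}
For $x\in\Z^s$ with $x_1\ge\dots\ge x_s$, put $\sigma(x):=x_1+\dots+x_s$ and
\[
w_t(x):=\frac{t^{x_1^2+\dots+x_s^2}}{(t)_{x_1-x_2}\cdots(t)_{x_{s-1}-x_s}}.
\]
Let $X$ be the set of these vectors with $\sigma(x)=0$, and $P$ the set of those with $x_s=0$.
\end{definition}

The sum of all the weights $w_t(x)$ is finite, since their denominators are at least $(t)_\infty^{s-1}>0$.

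\begin{proposition}\label{prop:series}
For $0<t<1$ we have
\[
B(t,s)=\sum_{x\in X}w_t(x)\qquad\text{and}\qquad AGI(t,s)=\sum_{\alpha\in P}w_t(\alpha).
\]
\end{proposition}

\begin{proof}
For the second equality take $\alpha=(N_1,\dots,N_{s-1},0)$. For the first, put $K_i=x_{s+1-i}-x_s$, so that $k_s,\dots,k_2$ are the successive differences of $x$. The condition $\sigma(x)=0$ reads $\sum K_i=-sx_s$. We therefore obtain a bijection from $X$ to the index set of $B$, and
\[
\sum_{i=2}^s K_i^2-\frac1s\Big(\sum_{i=2}^s K_i\Big)^2=\sum_{j=1}^s(x_j-x_s)^2-sx_s^2=\sum_{j=1}^s x_j^2.\qedhere
\]
\end{proof}

\subsection{Counting Modules}

From now on $t=1/q$ and $w=w_t$, unless we say otherwise. Choosing rows one at a time shows that a uniformly random $d\times d$ matrix over $\F_q$ is invertible with probability $(t)_d$. Since $\m$ is nilpotent, a square matrix over $\cR$ is invertible exactly when its reduction modulo $\m$ is.

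Let $N_{n,q}(\mu)$ be the number of submodules of $\cR^n$ of shape $\mu$. It is zero if $\mu$ is not one of the shapes listed above.

\begin{proposition}\label{prop:count}
For $n=\mu_0\ge\mu_1\ge\dots\ge\mu_s\ge\mu_{s+1}=0$ we have
\[
N_{n,q}(\mu)=q^{\sum_{r=1}^s\mu_r(n-\mu_r)}\,\frac{(t)_n}{\prod_{r=0}^s(t)_{\mu_r-\mu_{r+1}}}.
\]
\end{proposition}

\begin{proof}
We compute the index of the stabilizer of the module $D$ in \eqref{eq:diag}. Choose $g\in\cR^{n\times n}$ uniformly at random. We have $Dg\subseteq D$ if and only if $\m^{a_i}g_{ij}\subseteq\m^{a_j}$ for all $i,j$, that is, $g_{ij}\in\m^{a_j-a_i}$ whenever $a_i<a_j$. This event has probability $t^e$, where
\[
e=\sum_{i<j}(a_j-a_i)=\sum_{r=1}^s\mu_r(n-\mu_r),
\]
because by \eqref{eq:shape} both sums count the triples $(i,j,r)$ with $a_i\le s-r<a_j$.

Given this event, $g$ modulo $\m$ is block triangular, with independent uniformly random diagonal blocks of sizes $\mu_r-\mu_{r+1}$. So $g$ lies in the stabilizer of $D$ with probability $t^e\prod_{r=0}^s(t)_{\mu_r-\mu_{r+1}}$. It lies in $\GL_n(\cR)$ with probability $(t)_n$. The index is the second probability divided by the first.
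\end{proof}

For integers $a,b\ge0$, put $p(a,b):=(t)_a/(t)_{a-b}$ if $b\le a$, and $p(a,b):=0$ otherwise. Then
\begin{equation}\label{eq:p}
0\le p(a,b)\le1\qquad\text{and}\qquad\lim_{a\to\infty}p(a,b)=1\quad\text{for each } b.
\end{equation}

\begin{corollary}\label{cor:ratio}
Let $0\le k\le n$, and let $x\in\Z^s$ be weakly decreasing with $x_1\ge0\ge x_s$. Then
\[
\frac{N_{n,q}(k\one+x)}{N_{n,q}(k\one)}=q^{(n-2k)\sigma(x)}\,w(x)\,p(n-k,x_1)\,p(k,-x_s).
\]
\end{corollary}

\begin{proof}
Both sides vanish if $k+x_1>n$ or $k+x_s<0$. Otherwise apply Proposition \ref{prop:count} and use
\[
(k+x_r)(n-k-x_r)-k(n-k)=(n-2k)x_r-x_r^2.
\]
The factors with $r=0$ and $r=s$ give the two values of $p$, and the others give the denominator of $w(x)$.
\end{proof}

\section{The Density of Free Modules}\label{sec:dens}

We now sum Corollary \ref{cor:ratio}, first over the shapes of a fixed length and then over those of a given rank. A \emph{density} is the limit of a proportion as the indicated parameter grows.

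\subsection{Density of Free Modules of Fixed Length}

Let $\psi(n,\ell,q,s)$ be the proportion of free modules among the submodules of $\cR^n$ of length $\ell$. The next two theorems contain \cite[Theorems 5 and 6]{BHKW}.

\begin{theorem}\label{thm:dens}
Let $\cR$ be fixed. For all integers $0\le k\le n$ we have $\psi(n,sk,q,s)\ge B(1/q,s)^{-1}$, and
\[
\psi(n,sk,q,s)\longrightarrow B(1/q,s)^{-1}\qquad\text{as }\min\{k,n-k\}\to\infty.
\]
In particular, for $\ell=Rns$ with $0<R<1$ fixed and $s\mid\ell$, the free submodules of length $\ell$ have density $B(1/q,s)^{-1}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Every shape of length $sk$ is $k\one+x$ for a unique $x\in X$, and every $x\in X$ satisfies $x_1\ge0\ge x_s$. Corollary \ref{cor:ratio} therefore gives
\[
\psi(n,sk,q,s)^{-1}=\sum_{x\in X}w(x)\,p(n-k,x_1)\,p(k,-x_s).
\]
By \eqref{eq:p}, each summand is at most $w(x)$ and tends to $w(x)$. Since $\sum_{x\in X}w(x)=B(t,s)$ is finite, the inequality follows, and so does the limit by dominated convergence.
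\end{proof}

\begin{theorem}\label{thm:bounds}
For $q\ge2$, $s\ge2$ and $q':=q^{s^2-s}$ we have
\[
AGI(1/q,s)^{-1}\le B(1/q,s)^{-1}\le AGI(1/q',s)^{-1}.
\]
\end{theorem}

\begin{proof}
We use Proposition \ref{prop:series}, and begin with $B(t,s)\le AGI(t,s)$. Write a non-zero $x\in X$ as $x=\alpha-\beta$, where $\alpha_i=\max\{x_i,0\}$ and $\beta_i=\max\{-x_i,0\}$. Then $\alpha\in P$ and $0=\beta_1\le\dots\le\beta_s$, and the entries of $\alpha$ and of $\beta$ have the same sum $m\ge1$. Moreover, $x_i^2=\alpha_i^2+\beta_i^2$ and
\begin{equation}\label{eq:split}
x_i-x_{i+1}=(\alpha_i-\alpha_{i+1})+(\beta_{i+1}-\beta_i).
\end{equation}
Passing from $w(\alpha)$ to $w(x)$ thus multiplies the numerator by $t^{\sum\beta_i^2}$. It multiplies the denominator by $\sum_i(\beta_{i+1}-\beta_i)=\beta_s$ factors of the form $1-t^j$ with $j\ge1$. As $t\le\frac12\le1-t^j$, we get
\[
w(x)\le2^{\beta_s-\sum\beta_i^2}\,w(\alpha)\le2^{1-m}\,w(\alpha).
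\]
The last step uses $\beta_i^2\ge\beta_i$ for $i<s$, and $\beta_s^2\ge2\beta_s-1$.

Once $\alpha$ is fixed, $x$ is determined by the non-zero entries of $\beta$, which form one of the $2^{m-1}$ compositions of $m$. So the vectors $x\in X$ with positive part $\alpha$ have total weight at most $w(\alpha)$. This also holds for $\alpha=0$, which comes only from $x=0$. Summing over $\alpha\in P$ proves the first inequality.

For the second, put $t'=t^{s^2-s}\le t$ and send $\alpha\in P$ to $x=s\alpha-\sigma(\alpha)\one\in X$. This map is injective, as it multiplies the successive differences by $s$. We have $(t)_{sd}\le(t)_d\le(t')_d$ for all $d\geq0$, and
\[
\sum x_i^2=s^2\sum\alpha_i^2-s\,\sigma(\alpha)^2\le(s^2-s)\sum\alpha_i^2.
\]
Hence $w_t(x)\ge w_{t'}(\alpha)$, and summing gives $B(t,s)\ge AGI(t',s)$.
\end{proof}

This completes the proof of the main result.

\begin{remark}\label{rem:gap}
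The two proofs also settle two points in the original argument.
\begin{enumerate}
\item The limit in \cite[Corollary 2.1]{SW} is stated with the second argument of the supernomial held fixed. In the application that argument is $sn/2-\ell$, which is unbounded unless $R=1/2$. The proof of Theorem \ref{thm:dens} treats all rates alike.
\item The proof of the lower bound in \cite[Theorem 6]{BHKW} rescales the summation variables by a factor that depends on the summand. It does not show that this maps the index set injectively into that of $AGI$, and it uses only $q>1$. Some further restriction on $q$ is needed, since numerically $B(3/4,2)\approx8.67$ while $AGI(3/4,2)\approx8.34$.
\end{enumerate}
\end{remark}

We next let $q$ or $s$ grow. Here we quote two classical identities, valid for $0<t<1$. The first is the Andrews-Gordon identity \cite{andrews},
\[
AGI(t,s)=\prod_{\substack{j\ge1\\ j\not\equiv0,\pm s \ (\mathrm{mod}\ 2s+1)}}(1-t^j)^{-1}.
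\]
It shows that $AGI(t,s)\le1/(t)_\infty$. Together with Theorems \ref{thm:dens} and \ref{thm:bounds}, this gives the following form of \cite[Theorem 8, Corollaries 9 and 10]{BHKW}.

\begin{corollary}\label{cor:q}
For all integers $0\le k\le n$ we have
\[
\psi(n,sk,q,s)\ge AGI(1/q,s)^{-1}\ge(1/q)_\infty.
\]
In particular, $\psi(n,sk,q,s)\to1$ as $q\to\infty$, uniformly in $n$, $k$ and $s$.
\end{corollary}

The second is Hall's identity \cite{hall}, in which $\alpha_1\ge\alpha_2\ge\cdots$ runs over the partitions of $m$, padded with zeros:
\begin{equation}\label{eq:hall}
\sum_{\alpha}\ \prod_{i\ge1}\frac{t^{\alpha_i^2}}{(t)_{\alpha_i-\alpha_{i+1}}}=\frac{t^m}{(t)_m}=:h_m.
\end{equation}
Dousse and Osburn \cite[Section 3]{DO} asked for the limit of the density as $s\to\infty$, and their computations suggested that it exceeds $(1/q)_\infty$. The decomposition $x=\alpha-\beta$ gives the answer. Fortin, Mathieu and Warnaar \cite[Section 4]{FMW} used pairs of partitions and Hall's identity in a similar way for a limit of graded parafermion characters.

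\begin{corollary}\label{cor:s}
For fixed $q\ge2$ we have
\[
\lim_{s\to\infty}B(1/q,s)^{-1}=\Bigg(\sum_{m\ge0}\frac{q^{-2m}}{(1/q)_m^2}\Bigg)^{-1}>(1/q)_\infty.
\]
\end{corollary}

\begin{proof}
Write $x=\alpha-\beta$ as before, and let $\beta^*\in P$ be $\beta$ read backwards. We have $(t)_{a+b}\ge(t)_a(t)_b$, with equality if $ab=0$. Hence \eqref{eq:split} gives $w(x)\le w(\alpha)w(\beta^*)$. Equality holds if $x$ has a zero entry, because then one of the two brackets in \eqref{eq:split} vanishes for each $i$.

If $2m<s$, every pair of partitions of $m$ comes from exactly one $x\in X$, and this $x$ has a zero entry. By \eqref{eq:hall},
\[
\sum_{0\le m<s/2}h_m^2\le B(t,s)\le\sum_{m\ge0}h_m^2,
\]
which gives the limit. Finally, $h_m=\prod_{j=1}^m\frac{t}{1-t^j}\le1$, with strict inequality for $m\ge2$. Also $h_m=1/(t)_m-1/(t)_{m-1}$ for $m\ge1$. Thus $\sum h_m^2<\sum h_m=1/(t)_\infty$.
\end{proof}

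For $q=2$ the limit is approximately $0.37798$, which agrees with the value for $s=100$ in \cite[Table 1]{DO}. So $(1/q)_\infty$ is a lower bound, as stated in \cite[Corollary 10]{BHKW}, but it is not the limiting value announced in the introduction of that paper.

\subsection{Density of Free Modules of Given Rank}

Let $\varphi(n,K,q,s)$ be the proportion of free modules among the submodules of $\cR^n$ of rank $K$. The next theorem contains \cite[Theorems 11 and 12]{BHKW}, and shows that the bound given there for $K=n/2$ is the exact density.

\begin{theorem}\label{thm:rank}
Let $\cR$ be fixed, with $s\ge2$, and let $K=R'n$ be an integer, with $0<R'<1$ fixed. Then
\[
\lim_{n\to\infty}\varphi(n,K,q,s)=
\begin{cases}
1&\text{if }R'<1/2,\\
AGI(1/q,s)^{-1}&\text{if }R'=1/2,\\
0&\text{if }R'>1/2.
\end{cases}
\]
\end{theorem}

\begin{proof}
Every shape of rank $K$ is $K\one+x$, where $x=-(\alpha_s,\dots,\alpha_1)$ for a unique $\alpha\in P$. Here $x_1=0$ and $w(x)=w(\alpha)$, so Corollary \ref{cor:ratio} gives
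\[
\varphi(n,K,q,s)^{-1}=\sum_{\alpha\in P}q^{(2K-n)\sigma(\alpha)}\,w(\alpha)\,p(K,\alpha_1).
\]
If $R'<1/2$, the sum lies between $1$ and $1+q^{2K-n}AGI(t,s)$, so it tends to $1$. If $R'=1/2$, it tends to $AGI(t,s)$ by \eqref{eq:p} and dominated convergence. If $R'>1/2$, the term with $\alpha=(1,0,\dots,0)$ equals $q^{2K-n}\,t(1-t^K)/(1-t)$, which tends to infinity.
\end{proof}

\section{Connections to Coding Theory}\label{sec:codes}

A linear code in $\cR^n$ with $|\cR|^k$ codewords is a submodule of length $sk$, and its rate is $k/n$. Let $k$ be an integer and choose such a code uniformly at random. By Corollary \ref{cor:q}, it is free with probability at least $(1/q)_\infty$. Corollary \ref{cor:ratio} and Theorem \ref{thm:dens} also describe the codes that are not free. For each $x\in X$, the probability of the shape $k\one+x$ tends to $w(x)/B(1/q,s)$ as $\min\{k,n-k\}\to\infty$.

\begin{example}
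For $s=2$ we have $X=\{(m,-m)\mid m\ge0\}$, so $B(t,2)=\sum_{m\ge0}t^{2m^2}/(t)_{2m}$. Averaging Euler's identity $(-z;t)_\infty=\sum_{j\ge0}t^{j(j-1)/2}z^j/(t)_j$ over $z=\pm\sqrt t$ gives
\[
B(t,2)^{-1}=\frac{2}{(-\sqrt t;t)_\infty+(\sqrt t;t)_\infty}.
\]
This recovers the closed form in \cite{BHKW}. For codes over $\Z/4\Z$ its value is approximately $0.59546$.
\end{example}

\section{Conclusion}\label{sec:concl}

The densities for fixed length and for given rank both come from the ratio in Corollary \ref{cor:ratio}, summed over two different sets of vectors. Our comparison of the two resulting series works for every real $t$ with $0<t\le1/2$, and Remark \ref{rem:gap} shows that the inequality can fail for larger $t$. This suggests the following question.

\begin{problem}
For each $s\ge2$, determine the set of $t\in(0,1)$ for which $B(t,s)\le AGI(t,s)$.
\end{problem}

\begin{thebibliography}{99}

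\bibitem{andrews}
George~E. Andrews.
\newblock An analytic generalization of the Rogers-Ramanujan identities for odd moduli.
\newblock {\em Proceedings of the National Academy of Sciences}, 71(10):4082--4085, 1974.

\bibitem{bargforney}
Alexander Barg and G.~David Forney.
\newblock Random codes: Minimum distances and error exponents.
\newblock {\em IEEE Transactions on Information Theory}, 48(9):2568--2573, 2002.

\bibitem{butler}
Lynne~M. Butler.
\newblock {\em Subgroup lattices and symmetric functions}.
\newblock Memoirs of the American Mathematical Society, no.~539, 1994.

\bibitem{BHKW}
Eimear Byrne, Anna-Lena Horlemann, Karan Khathuria, and Violetta Weger.
\newblock Density of free modules over finite chain rings.
\newblock {\em Linear Algebra and its Applications}, 651:1--25, 2022.
\newblock Statements and proofs are cited from arXiv:2106.09403.

\bibitem{cohen}
Henri Cohen.
\newblock On the $p^k$-rank of finite abelian groups and Andrews' generalization of the Rogers-Ramanujan identities.
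\newblock {\em Indagationes Mathematicae}, 47(4):377--383, 1985.

\bibitem{DO}
Jehanne Dousse and Robert Osburn.
\newblock A $q$-multisum identity arising from finite chain ring probabilities.
\newblock arXiv:2111.11123, version of March 2022.

\bibitem{FMW}
J.-F. Fortin, P.~Mathieu, and S.~Ole Warnaar.
\newblock Characters of graded parafermion conformal field theory.
\newblock arXiv:hep-th/0602248, 2006.

\bibitem{gordon}
Basil Gordon.
\newblock A combinatorial generalization of the Rogers-Ramanujan identities.
\newblock {\em American Journal of Mathematics}, 83(2):393--399, 1961.

\bibitem{hall}
Philip Hall.
\newblock A partition formula connected with Abelian groups.
\newblock {\em Commentarii Mathematici Helvetici}, 11:126--129, 1938.

\bibitem{HL}
Thomas Honold and Ivan Landjev.
\newblock Linear codes over finite chain rings.
\newblock {\em Electronic Journal of Combinatorics}, 7:R11, 2000.

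\bibitem{HWW}
Anna-Lena Horlemann, Violetta Weger, and Nadja Willenborg.
\newblock On the density of codes over finite chain rings.
\newblock arXiv:2212.09568, 2022.

\bibitem{mac}
Ian~G. Macdonald.
\newblock {\em Symmetric functions and Hall polynomials}.
\newblock Second edition, Oxford University Press, 1995.

\bibitem{pierce}
John~N. Pierce.
\newblock Limit distribution of the minimum distance of random linear codes.
\newblock {\em IEEE Transactions on Information Theory}, 13(4):595--599, 1967.

\bibitem{SW}
Anne Schilling and S.~Ole Warnaar.
\newblock Supernomial coefficients, polynomial identities and $q$-series.
\newblock {\em The Ramanujan Journal}, 2(4):459--494, 1998.
\newblock arXiv:q-alg/9701007.

\end{thebibliography}

\end{document}
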